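\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp localization theorem for penalty parameters of primal-dual weighted penalty methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Primal-dual weighted $\ell_1$-penalty methods keep a separate penalty parameter for each of $m$ constraints and raise
it in proportion to the violation of this constraint. We determine by how much the resulting vector of parameters can
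overshoot an exact penalty vector. The possible overshoots are described by an explicit system of quadratic
inequalities, which is valid for arbitrary nonconvex problems and cannot be improved even for linear programs. Up to
the size of one step, the worst-case overshoot factor equals $2\cos(\pi/(2m+1))$ in the Euclidean norm and
$1+\sqrt{m-1}$ in the maximum norm. We then show that in the Euclidean norm the standard update is not optimal for any
$m \ge 2$, and that the best factor achievable by rules that never decrease penalty parameters is
$2-(4\pi^2+o(1))/\ln^2 m$. To this order it coincides with the best constant in Hardy's inequality with $m$ terms.
\end{abstract}

\section{Introduction}

Large penalty parameters make penalty subproblems hard to solve. With a single parameter, the most demanding constraint
dictates the weight of all the others. This motivates methods that assign an individual parameter to each constraint
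and adjust the parameters by supergradient steps for a dual function. Such methods were developed by Burachik, Kaya,
and Price \cite{BurachikKayaPrice} and by Dolgopolik \cite{Dolgopolik2022}. In \cite{Dolgopolik2024} the rounded
weighted $\ell_1$-penalty method from \cite{BurachikKayaPrice} was analysed by means of a universal convergence
theorem, without compactness assumptions and with inexact solution of subproblems.

The information that this theory gives about the parameters themselves is mostly qualitative. For asymptotically exact
methods and problems with zero duality gap, the parameters can stay bounded only if the $\ell_1$-penalty function is
exact \cite[Theorem~4]{Dolgopolik2024}, and the limit of a scalar parameter is at least the least exact penalty
parameter \cite[Theorem~3]{Dolgopolik2024}. Exactness implies boundedness under additional assumptions on the updates
(see \cite[Theorem~5 and Remark~7]{Dolgopolik2022}). These results leave open whether individual parameters serve their
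purpose. \textit{How much larger than necessary can the generated parameters be, and can another update rule do
better?} A scalar parameter overshoots by at most one step. For several parameters the situation is different, since
a parameter that is already large enough keeps growing as long as its constraint is violated together with another
one.

The goal of this paper is to answer both questions. Our main result, called \textit{the localization theorem},
describes the set of vectors that the method can produce for a problem with a given exact penalty vector $z$. It
implies that, up to the size of one step, the Euclidean norm of the vector of parameters does not exceed $C_m \|z\|$,
where
\begin{equation} \label{eq:Cm}
  C_m = 2 \cos \frac{\pi}{2m+1}
\end{equation}
and $m$ is the number of constraints. The constant is sharp for every $m$, and $C_2$ is the golden ratio. The theorem
covers rounding and inexact solution of subproblems, and it remains informative for problems without exact penalty
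vectors. Next, we study the infimum $\rho_m$ of such constants over all rules that never decrease the parameters. We
prove that $\rho_m < C_m$ for all $m \ge 2$ and
\begin{equation} \label{eq:RhoAsympt}
  \rho_m = 2 - \frac{4\pi^2}{\ln^2 m} + O\big( (\ln m)^{-9/4} \big), \quad m \to \infty.
\end{equation}

Two lines of earlier work are close to ours. The first one is the classical Fej\'er-type argument: up to step size
errors, a supergradient method does not move away from points with better function values. It is used to bound dual
iterates \cite{NedicOzdaglar}, to compare gradient descent with the regularization path \cite{Ji}, and in the theory of
self-contracted curves \cite{Daniilidis}. In our setting it confines the parameters to a ball centred at $z$ and gives
the factor $2$. We start from this argument and find exactly what coordinate-wise monotonicity adds to it. The second
line is online covering \cite{BuchbinderNaor,AzarEtAl,NagarajanShen}, where nondecreasing variables must satisfy
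constraints that arrive one at a time. From this area we borrow the notion of competitive ratio, primal-dual potential
arguments, and the adversary based on nested sets \cite{AzarNaorRom}. For the related problem of fractional online load
balancing, Borst and Kashaev \cite{BorstKashaev} proved that the optimal dimension-free ratio for the squared Euclidean
norm is $4$. Thus, we claim no novelty for the limiting value $2$. To the best of our knowledge, the localization
theorem, the sharp factor \eqref{eq:Cm}, and the expansion \eqref{eq:RhoAsympt} are new.

Section~\ref{sect:Method} recalls the weighted penalty method. The localization theorem is proved in
Subsection~\ref{subsect:Upper}, and its sharpness in Subsection~\ref{subsect:Sharp}. Section~\ref{sect:Optimal} deals
with arbitrary monotone rules. There, Subsection~\ref{subsect:Hardy} gives a lower estimate of $\rho_m$,
Subsection~\ref{subsect:Power} a simple rule that improves on the standard one, and Subsection~\ref{subsect:Asympt} the
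proof of \eqref{eq:RhoAsympt}.

\section{Weighted penalty method and exact penalty vectors}
\label{sect:Method}

Inequalities between vectors, their maxima, and the positive part $[\cdot]_+$ are understood coordinate-wise. We write
$\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\one = (1, \ldots, 1)$. The $i$th coordinate
of a vector $u_n$ is denoted by $u_{ni}$.

Let $Q$ be a nonempty subset of a metric space. Consider the problem
\[
  \min \: f(x) \quad \text{subject to} \quad h(x) = 0, \quad g(x) \le 0, \quad x \in Q,
  \eqno{(\mathcal{P})}
\]
where $f \colon Q \to \R \cup \{+\infty\}$, and $h$ and $g$ have $m$ real-valued components \textit{in total}. Its
optimal value $f_*$ is supposed to be finite. Let $r(x) \in \R^m_+$ be the vector of constraint violations $|h_i(x)|$
and $\max\{0, g_j(x)\}$. For $t, w \ge 0$ put $\eta(t,w) = t^2/(2w)$, if $t < w$, and $\eta(t,w) = t - w/2$ otherwise.
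This function is nonincreasing in $w$, and $t - w/2 \le \eta(t,w) \le t$. The rounded weighted $\ell_1$-penalty
function and the corresponding dual function are
\[
  F(x,u,w) = f(x) + \sum_{i=1}^m u_i \eta(r_i(x), w), \quad
  \Theta(u,w) = \inf_{x \in Q} F(x,u,w), \quad u \in \R^m_+.
\]
The function $\Theta$ is nondecreasing in $u$, nonincreasing in $w$, and does not exceed $f_*$.

\begin{definition}
A vector $z \in \R^m_+$ is called \textit{an exact penalty vector}, if $\Theta(z,0) = f_*$.
\end{definition}

Algorithm~\ref{alg:Basic} is the method of \cite{BurachikKayaPrice} in the form of
\cite[Algorithm~3]{Dolgopolik2024}, except that we allow $w_0 = 0$ and omit an optional nonnegative correction of the
step. Updates with corrections are among the rules studied in Section~\ref{sect:Optimal}.

\begin{algorithm}[ht]
\caption{Primal-dual rounded weighted $\ell_1$-penalty method}
\label{alg:Basic}

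\textbf{Initialization.} Fix $u_0 \in \R^m_+$, $w_0 \ge 0$, and a bounded sequence
$\{\varepsilon_n\} \subset \R_+$. Set $n = 0$.

\textbf{Step 1. Primal step.} Compute $x_n \in Q$ such that
$F(x_n,u_n,w_n) \le \Theta(u_n,w_n) + \varepsilon_n$.

\textbf{Step 2. Dual step.} Let $p_{ni} = \eta(r_i(x_n), w_n)$, $1 \le i \le m$. Pick $s_n > 0$ and
$w_{n+1} \in [0,w_n]$, and set $u_{n+1} = u_n + s_n p_n$. Return to \textbf{Step 1} with $n+1$ in place of $n$.
\end{algorithm}

\begin{assumption}
One has $\Theta(u_0,w_0) > -\infty$.
\end{assumption}

Under this assumption $\Theta(z,w_n)$ is finite for all $z \ge u_0$, so the method is well defined. The problem enters
our upper estimates only through the usual supergradient inequality.

\begin{lemma} \label{lem:Supergrad}
For any $z \ge u_0$ and any $n$ one has
\[
  \langle u_n - z, p_n \rangle \le \Theta(u_n,w_n) - \Theta(z,w_n) + \varepsilon_n.
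\]
\end{lemma}

\begin{proof}
The left-hand side equals $F(x_n,u_n,w_n) - F(x_n,z,w_n)$. It remains to use the definitions of $x_n$ and $\Theta$.
\end{proof}

\section{Localization of penalty parameters}
\label{sect:Localization}

The following set turns out to describe all possible overshoots.

\begin{definition}
For $z \in \R^m_+$ let $S(z)$ be the set of all $u \in \R^m_+$ such that, after some renumbering of coordinates (the
same for $u$ and $z$, but depending on $u$), \textit{the surplus} $\sigma = [u - z]_+$ satisfies
\begin{equation} \label{eq:Tails}
  \sum_{i = k}^m \sigma_i^2 \le \sum_{i = k+1}^m z_i^2 \quad \forall k \in \{1, \ldots, m\}.
\end{equation}
\end{definition}

The set $S(z)$ is compact. For $k = m$ inequality \eqref{eq:Tails} means that $\sigma_m = 0$.

\subsection{The localization theorem}
\label{subsect:Upper}

We begin with a property of monotone curves.

\begin{lemma} \label{lem:Curve}
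Let $z \in \R^m_+$, $E \ge 0$, and let $\gamma \colon [0,T] \to \R^m$ be a continuous curve with nondecreasing
coordinates such that $\gamma(0) = 0$ and
\[
  \|\gamma(T) - z\|^2 \le \|\gamma(t) - z\|^2 + E \quad \forall t \in [0,T].
\]
Then $\dist(\gamma(T), S(z)) \le \sqrt{E}$.
\end{lemma}

\begin{proof}
Put $\sigma = [\gamma(T) - z]_+$ and $t_i = \max\{ t \in [0,T] \mid \gamma_i(t) \le z_i \}$, and number the coordinates
so that $t_1 \le \ldots \le t_m$. We claim that
\begin{equation} \label{eq:TailsE}
  A_k := \sum_{i \ge k} \sigma_i^2 \le \sum_{i > k} z_i^2 + E \quad \forall k \in \{1, \ldots, m\}.
\end{equation}
If $t_k = T$, then $A_k = 0$. Let $t_k < T$. Then $\gamma_k(t_k) = z_k$. Moreover,
$0 \le \gamma_i(t_k) - z_i \le \sigma_i$ for $i < k$, and $0 \le \gamma_i(t_k) \le z_i$ for $i > k$. Therefore
\[
  \|\sigma\|^2 \le \|\gamma(T) - z\|^2 \le \|\gamma(t_k) - z\|^2 + E
  \le \sum_{i < k} \sigma_i^2 + \sum_{i > k} z_i^2 + E,
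\]
which is \eqref{eq:TailsE}.

Set $A_{m+1} = 0$ and define $\widehat{\sigma}_i \ge 0$ by
$\widehat{\sigma}_i^2 = [A_i - E]_+ - [A_{i+1} - E]_+$. Then $\widehat{\sigma} \le \sigma$, and $\widehat{\sigma}$
satisfies \eqref{eq:Tails} due to \eqref{eq:TailsE}. The nonnegative vector $\gamma(T) - \sigma + \widehat{\sigma}$ has
surplus $\widehat{\sigma}$ and hence lies in $S(z)$. Finally,
$\|\sigma - \widehat{\sigma}\|^2 \le \|\sigma\|^2 - \|\widehat{\sigma}\|^2 = A_1 - [A_1 - E]_+ \le E$.
\end{proof}

Denote by $d_n = \max_{0 \le k < n} s_k p_k$ the vector of the largest single increments of the parameters. Since all
steps are nonnegative, the entire discretization error can be absorbed into a shift of $z$ by $d_n$. In particular, no
sum of squared steps appears in the next theorem.

\begin{theorem}[localization theorem] \label{thrm:Localization}
Let $\{u_n\}$ be generated by Algorithm~\ref{alg:Basic}. Then for any $z \ge u_0$ and $n \ge 1$ one has
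\[
  \dist\big( u_n - u_0, S(z - u_0 + d_n) \big) \le \sqrt{E_n(z)},
\]
where
\[
  E_n(z) = 2 \sum_{k=0}^{n-1} s_k \big[ \Theta(u_k,w_k) - \Theta(z,w_k) + \varepsilon_k \big]_+.
\]
\end{theorem}

\begin{proof}
Let $\zeta = z - u_0 + d_n$ and $\gamma(t) = u_k - u_0 + (t-k) s_k p_k$ for $t \in [k,k+1]$, $0 \le k < n$. For
$t \in (k,k+1)$ one has $\gamma(t) - \zeta \le u_k - z$. As $p_k \ge 0$, this gives
\[
  \frac{d}{dt} \|\gamma(t) - \zeta\|^2 = 2 s_k \langle \gamma(t) - \zeta, p_k \rangle
  \le 2 s_k \langle u_k - z, p_k \rangle.
\]
Integrating over $[t,n]$ and using Lemma~\ref{lem:Supergrad}, we see that Lemma~\ref{lem:Curve} applies to $\gamma$ and
$\zeta$ with $T = n$ and $E = E_n(z)$.
\end{proof}

To turn this theorem into norm estimates, let us compute the size of $S(z)$.

\begin{lemma} \label{lem:Norms}
For all $z \in \R^m_+$ and $u \in S(z)$ one has
\[
  \|u\| \le C_m \|z\|, \quad \|u\|_\infty \le \big(1 + \sqrt{m-1}\big) \|z\|_\infty.
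\]
Each of these inequalities is an equality for some $z \ne 0$ and $u \in S(z)$ with $u \ge z$.
\end{lemma}

\begin{proof}
Number the coordinates so that \eqref{eq:Tails} holds. Taking $k = 1$ one gets
$\|\sigma\| \le \sqrt{m-1}\,\|z\|_\infty$. Since $u \le z + \sigma$, the second inequality follows. It is an equality
for $z = \one$ and $u = \one + \sqrt{m-1}\, e_1$.

Let $\theta = \pi/(2m+1)$ and $\xi_i = \sin((2i-1)\theta)$. Then $\xi_0 = -\xi_1$, $\xi_{m+1} = 0$, and for
$1 \le i \le m$ one has
\[
  \xi_i > 0, \quad \xi_{i-1} + \xi_{i+1} = 2 \xi_i \cos 2\theta, \quad
  \xi_i^2 - \xi_{i-1}\xi_{i+1} = \sin^2 2\theta > 0.
\]
Hence the numbers $\lambda_i = 1 + \xi_i/\xi_{i+1}$ satisfy $0 = \lambda_0 < \lambda_1 < \ldots < \lambda_{m-1}$.
Multiply the $k$th inequality in \eqref{eq:Tails} by $\lambda_k - \lambda_{k-1}$ and sum over $k < m$. As
$\sigma_m = 0$, the result is
\[
  \sum_{i=1}^{m-1} \lambda_i \sigma_i^2 \le \sum_{i=1}^m \lambda_{i-1} z_i^2.
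\]
By the Cauchy--Schwarz inequality,
$(z_i + \sigma_i)^2 \le (1 + \xi_{i+1}/\xi_i) z_i^2 + \lambda_i \sigma_i^2$ for $i < m$. Consequently,
\[
  \|u\|^2 \le \sum_{i=1}^m \Big( 1 + \frac{\xi_{i+1}}{\xi_i} + \lambda_{i-1} \Big) z_i^2
  = (2 + 2\cos 2\theta) \|z\|^2 = C_m^2 \|z\|^2.
\]
For $z_i = \xi_i$ and $u_i = \xi_i + \xi_{i+1}$ all these inequalities, including \eqref{eq:Tails}, are equalities.
\end{proof}

\begin{remark}
The number $C_m$ is the norm of the map $z \mapsto (z_i + z_{i+1})_{i=1}^m$, where $z_{m+1} = 0$. In this role it is
known from discrete inequalities of Wirtinger's type \cite{Milovanovic}. The lemma shows that no surplus allowed by
\eqref{eq:Tails} gives a larger ratio than the shifts $\sigma_i = z_{i+1}$ do.
\end{remark}

Our first corollary compares $u_n$ with every vector that gives a dual bound at least as good as those obtained so
far. It does not require the existence of exact penalty vectors.

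\begin{corollary} \label{crlr:Anytime}
Let $u_0 = 0$, $\varepsilon_n \equiv 0$, and $w_n \equiv w$. If $n \ge 1$, $z \in \R^m_+$, and
$\Theta(z,w) \ge \Theta(u_{n-1},w)$, then $u_n \in S(z + d_n)$ and
\[
  \|u_n\| \le C_m \|z + d_n\|, \quad \|u_n\|_\infty \le \big(1 + \sqrt{m-1}\big) \|z + d_n\|_\infty.
\]
\end{corollary}

\begin{proof}
The sequence $\{\Theta(u_k,w)\}$ is nondecreasing, so $E_n(z) = 0$. Apply Theorem~\ref{thrm:Localization} and
Lemma~\ref{lem:Norms}.
\end{proof}

The second corollary is a quantitative converse to the necessary condition for boundedness from
\cite[Theorem~4]{Dolgopolik2024}.

\begin{corollary} \label{crlr:Bounded}
Let $z \ge u_0$ be an exact penalty vector, $\{s_n\}$ be bounded, and
$\sum_n s_n(\varepsilon_n + w_n) < +\infty$. Then $d = \sup_n d_n$ is finite and $\{u_n\}$ converges to a vector $u_*$
such that
\[
  \|u_* - u_0\| \le C_m \|z - u_0 + d\|
  + \Big( \sum_{n=0}^\infty s_n \big( 2\varepsilon_n + \|z\|_1 w_n \big) \Big)^{1/2}.
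\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Supergrad}, $\langle u_n - u_0, p_n \rangle \le f_* - \Theta(u_0,w_0) + \varepsilon_n$. For each $i$,
either $p_{ni} \equiv 0$ or $u_{ni} - u_{0i}$ is eventually bounded away from zero. Hence $\{p_n\}$ is bounded and $d$
is finite. From $\eta(t,w) \ge t - w/2$ it follows that $\Theta(z,w_k) \ge f_* - \|z\|_1 w_k/2$. Thus
$E_n(z) \le \sum_k s_k(2\varepsilon_k + \|z\|_1 w_k)$, and it remains to apply Theorem~\ref{thrm:Localization} and
Lemma~\ref{lem:Norms} to the nondecreasing sequence $\{u_n\}$.
\end{proof}

\begin{remark}
The summability of $s_n w_n$ cannot be dropped. For $Q = \R$, $f(x) = -x$, $h(x) = x$, $u_0 > 1$, and
$\varepsilon_n \equiv 0$ one has $x_n = w_n/u_n$ and $u_{n+1} = u_n + s_n w_n/(2u_n^2)$. This sequence is bounded only
if $\sum_n s_n w_n < +\infty$, although $u_0$ is already exact.
\end{remark}

\subsection{Sharpness for linear programs}
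\label{subsect:Sharp}

All our lower estimates come from one family of problems. Take nonzero vectors $a_1, \ldots, a_N \in [0,1]^m$, numbers
$b_1, \ldots, b_N \ge 0$, and $\delta \in (0,1]$. Put $c_k = (\delta/(1 + \max_j b_j))^k$ and consider the linear
program
\begin{equation} \label{prob:Model}
  \min \: -\sum_{k=1}^N c_k b_k x^{(k)} \quad \text{subject to} \quad
  \sum_{k=1}^N c_k x^{(k)} a_k \le 0, \quad x \in Q,
\end{equation}
where $Q = \{ x = (x^{(1)}, \ldots, x^{(N)}) \in \R^N_+ \mid \sum_k x^{(k)} \le 1 \}$. Its only feasible point is zero,
$f_* = 0$, and $r(x) = \sum_k c_k x^{(k)} a_k$. With $\ell_k(u) = b_k - \langle a_k, u \rangle$ one has
\[
  F(x,u,0) = -\sum_{k=1}^N x^{(k)} c_k \ell_k(u), \quad \Theta(u,0) = -\max_k \, [c_k \ell_k(u)]_+.
\]
Thus $u \ge 0$ is exact if and only if it belongs to all half-spaces $H_k = \{ v \mid \ell_k(v) \le 0 \}$. Note that
$c_k \le \delta$, and $c_j \ell_j(u) \le c_j b_j \le \delta c_i$ for all $j > i$ and $u \ge 0$. Therefore every
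minimizer $x$ of $F(\cdot,u,0)$ on $Q$ has the following properties:
\begin{itemize}
\item[(M1)] if $x^{(k)} > 0$, then $\ell_k(u) \ge 0$;

\item[(M2)] if $\ell_i(u) > \delta$ for some $i \le k$, then $x^{(1)} + \ldots + x^{(k)} = 1$.
\end{itemize}
These properties force the method to treat the half-spaces one after another. Let $\Pi_k$ be the Euclidean projection
onto $H_k$.

\begin{lemma} \label{lem:Simulation}
Let $\|a_k\| = 1$ for all $k$. Apply Algorithm~\ref{alg:Basic} to problem \eqref{prob:Model} with
\begin{equation} \label{eq:Plain}
  u_0 = 0, \quad w_n \equiv 0, \quad \varepsilon_n \equiv 0, \quad s_n \in (0,1], \quad \sum_n s_n = +\infty.
\end{equation}
Then $\{u_n\}$ converges to a point $u_*$ such that
$\|u_* - (\Pi_N \circ \ldots \circ \Pi_1)(0)\| \le 3N^2\delta$.
\end{lemma}

\begin{proof}
One has $u_{n+1} - u_n = \sum_k \tau_{nk} a_k$, where $\tau_{nk} = s_n c_k x_n^{(k)} \in [0,\delta]$. Since
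$\langle a_j, a_k \rangle \ge 0$, we have $\ell_k(u_{n+1}) \le \ell_k(u_n) - \tau_{nk}$. If $n' \ge n$ and
$\tau_{n'k} > 0$, then $\ell_k(u_{n'}) \ge 0$ by (M1), whence $\sum_{n \le j < n'} \tau_{jk} \le \ell_k(u_n)$. It
follows that
\begin{equation} \label{eq:Remaining}
  \sum_{j \ge n} \tau_{jk} \le [\ell_k(u_n)]_+ + \delta \quad \text{for all } n \text{ and } k.
\end{equation}
In particular, $\{u_n\}$ converges.

Put $n_0 = 0$, and let $n_k$ be the first $n$ such that $\ell_i(u_n) \le \delta$ for all $i \le k$. For $n < n_k$,
property (M2) gives $\tau_{nj} = 0$ for $j > k$ and $\sum_{j \le k} \tau_{nj} \ge s_n c_k$. So $n_k$ is finite by
\eqref{eq:Plain} and \eqref{eq:Remaining}. Write $v_k = u_{n_k}$ and $\ell = [\ell_k(v_{k-1})]_+$. Then
\[
  v_k = v_{k-1} + t a_k + y,
\]
where $t \ge 0$ collects the shifts along $a_k$ and $y$ collects those along $a_1, \ldots, a_{k-1}$. By
\eqref{eq:Remaining} one has $t \le \ell + \delta$ and $\|y\| \le 2(k-1)\delta$. The inequality
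$\ell_k(v_k) \le \delta$ yields $t \ge \ell - \delta - \|y\|$. Since $\Pi_k(v_{k-1}) = v_{k-1} + \ell a_k$, we obtain
\[
  \|v_k - \Pi_k(v_{k-1})\| \le \delta + 2\|y\| \le (4k-3)\delta.
\]
Projections are nonexpansive, so
$\|v_N - (\Pi_N \circ \ldots \circ \Pi_1)(0)\| \le (2N^2 - N)\delta$. Finally, $\|u_* - v_N\| \le 2N\delta$ by
\eqref{eq:Remaining}.
\end{proof}

\begin{theorem} \label{thrm:Sharp}
Let $z \in \R^m_+$, $u \in S(z)$, $u \ge z$, and $\varepsilon > 0$. There is a linear program \eqref{prob:Model} with
the following properties:
\begin{enumerate}
\item{its set of exact penalty vectors is $z + \R^m_+$, and $\|r(x)\| \le \varepsilon$ for all $x \in Q$;}

\item{every sequence $\{u_n\}$ generated by Algorithm~\ref{alg:Basic} under conditions \eqref{eq:Plain} converges to a
point $u_*$ with $\|u_* - u\| \le \varepsilon$.}
\end{enumerate}
\end{theorem}

\begin{proof}
For a unit vector $a \ge 0$ let $H(a) = \{ v \mid \langle a, v - z \rangle \ge 0 \}$. Call $v'$ \textit{attainable}
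from $v$, if finite compositions of projections onto such half-spaces map $v$ arbitrarily close to $v'$. This relation
is transitive, because projections are nonexpansive.

\textbf{Part 1. Two elementary moves.} If $v_j \le z_j$, then the projection onto $H(e_j)$ replaces $v_j$ by $z_j$.
This is the first move. Next, let $i \ne j$, $v_i \ge z_i$, and $v_j \le z_j$. Write
\[
  v_i - z_i = R \sin t_0, \quad z_j - v_j = R \cos t_0, \quad R \ge 0, \quad t_0 \in [0,\pi/2].
\]
For $t \in [t_0,\pi/2]$ and $a = e_i \cos t + e_j \sin t$ one has
$\langle a, v - z \rangle = -R\sin(t - t_0) \le 0$. Hence the projection onto $H(a)$ replaces $(R,t_0)$ by
$(R\cos(t - t_0), t)$ and leaves the other coordinates unchanged. If $[t_0,t]$ is traversed in $K$ equal steps, then
$R$ is multiplied by $\cos^K((t - t_0)/K)$, which tends to $1$ as $K \to \infty$. So the point corresponding to $(R,t)$
is attainable from $v$. This is the second move: any part of $(z_j - v_j)^2$ can be transferred to $(v_i - z_i)^2$.

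\textbf{Part 2. The point $u$ is attainable from zero.} Number the coordinates so that $\sigma = u - z$ satisfies
\eqref{eq:Tails}. With $A_k = \sum_{i \ge k} \sigma_i^2$ and $Z_k = \sum_{j \ge k} z_j^2$ this means that
$A_k \le Z_{k+1}$ for all $k$. Let $\mu_{ij}$ be the length of the interval $(A_{i+1},A_i] \cap (Z_{j+1},Z_j]$. Then
\[
  \mu_{ij} = 0 \text{ for } j \le i, \quad \sum_j \mu_{ij} = \sigma_i^2, \quad \sum_i \mu_{ij} \le z_j^2.
\]
Start at $v = 0$. For $j = 1, \ldots, m$ in turn, transfer the amount $\mu_{ij}$ from coordinate $j$ to each
coordinate $i < j$, and then raise $v_j$ to $z_j$. At stage $j$ one has $v_i \ge z_i$ for all $i < j$, so these moves
are admissible. They end at $u$.

\textbf{Part 3. Construction of the problem.} Choose half-spaces $H(a_1), \ldots, H(a_N)$ such that successive
projections onto them take zero to within $\varepsilon/2$ of $u$. We may assume that the list ends with
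$H(e_1), \ldots, H(e_m)$, since these half-spaces contain $u$. Then the intersection of all listed half-spaces is
$z + \R^m_+$. Apply Lemma~\ref{lem:Simulation} with $b_k = \langle a_k, z \rangle$ and
$\delta = \min\{1, \varepsilon/(6N^2)\}$.
\end{proof}

\begin{remark}
Corollary~\ref{crlr:Anytime} and Theorem~\ref{thrm:Sharp} show that, in the limit of small steps, the possible
overshoots over $z$ are precisely those allowed by \eqref{eq:Tails}. By Lemma~\ref{lem:Norms} both constants in the
corollary are sharp. The same is true for any fixed $w > 0$. Indeed, replace $Q$ by the set of its vertices and apply
the inverse of the bijection $\eta(\cdot,w) \colon \R_+ \to \R_+$ to the values of the constraints. Then $F(x,u,w)$ for
the new problem coincides with $F(x,u,0)$ for problem \eqref{prob:Model}.
\end{remark}

\section{Optimal monotone updates}
\label{sect:Optimal}

We now ask whether a different dual step can reduce the overshoot. In this section $m \ge 2$, there is no rounding, and
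the subproblems are solved exactly. Thus, $x_n$ minimizes $F(\cdot,u_n,0)$ on $Q$ and $p_n = r(x_n)$.

Let $\mathcal{K}_m$ be the class of problems $(\mathcal{P})$ with $m$ constraints, compact $Q$, and continuous
real-valued $f$, $h$, $g$ that have an exact penalty vector and are normalized so that $r(x) \le \one$ on $Q$. For such
a problem denote by $R_*$ the least Euclidean norm of an exact penalty vector.

\begin{definition}
\textit{A monotone rule} consists of a vector $u_0 \ge 0$ and a deterministic procedure that computes
$u_{n+1} \ge u_n$ from the data $(x_k, f(x_k), p_k)$, $k \le n$. The rule is called \textit{$\rho$-competitive}, if
there is a constant $A$ such that for every problem from $\mathcal{K}_m$ and every choice of the minimizers $x_n$ one
has
\[
  \lim_{n \to \infty} \Theta(u_n,0) = f_*, \quad \sup_n \|u_n\| \le \rho R_* + A.
\]
The infimum of all $\rho$ for which a $\rho$-competitive monotone rule exists is denoted by $\rho_m$.
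\end{definition}

As in Lemma~\ref{lem:Supergrad}, for any rule and any exact penalty vector $z$ one has
\begin{equation} \label{eq:Key}
  \langle u_n - z, p_n \rangle \le \Theta(u_n,0) - f_* \le 0.
\end{equation}
In particular, $\Theta(u_n,0) \ge f_* - \langle z, p_n \rangle$, so $\Theta(u_n,0) \to f_*$ whenever $p_n \to 0$. For
each particular rule considered below, boundedness of $\{u_n\}$ implies convergence of the series $\sum_n p_n$.
Therefore only the norm estimate has to be checked.

By the results of Section~\ref{sect:Localization}, the standard rule $u_0 = 0$, $u_{n+1} = u_n + p_n$ is
$\rho$-competitive if and only if $\rho \ge C_m$. (For necessity, apply Theorem~\ref{thrm:Sharp} to large multiples of
the extremal pair from Lemma~\ref{lem:Norms}.) The single-parameter rule $u_0 = 0$,
$u_{n+1} = u_n + \|p_n\|_\infty \one$ is $\sqrt{m}$-competitive, because \eqref{eq:Key} gives $p_n = 0$ once the common
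parameter exceeds $\|z\|_\infty$. Problem \eqref{prob:Model} with $N = 1$, $a_1 = e_1$, and large $b_1$ shows that no
rule with equal parameters does better. Hence the standard individual update has a better worst-case ratio than a
single parameter precisely when $m \ge 4$.

\subsection{A lower estimate via Hardy's inequality}
\label{subsect:Hardy}

Let $\kappa_m$ be the least nonnegative constant such that
\begin{equation} \label{eq:Hardy}
  \sum_{j=1}^m \Big( \frac{y_1 + \ldots + y_j}{j} \Big)^2 \le \kappa_m^2 \|y\|^2 \quad \forall y \in \R^m.
\end{equation}
By a theorem of Wilf \cite{Wilf}, with the remainder improved by \v{S}tampach \cite[Theorem~3]{Stampach},
\begin{equation} \label{eq:Wilf}
  \kappa_m^2 = 4 - \frac{16\pi^2}{\ln^2 m} + O\big( (\ln m)^{-3} \big).
\end{equation}

\begin{theorem} \label{thrm:Lower}
For any $m \ge 2$ one has $\rho_m \ge \kappa_m$.
\end{theorem}

\begin{proof}
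Fix a $\rho$-competitive rule and $y \in \R^m_+$. Consider problem \eqref{prob:Model} with $N = m$, $\delta = 1$,
$b_k = y_1 + \ldots + y_{m-k+1}$, and $a_k = \sum_{i \in I_k} e_i$, where
\[
  \{1, \ldots, m\} = I_1 \supset I_2 \supset \ldots \supset I_m, \quad |I_k| = m - k + 1.
\]
Every such problem belongs to $\mathcal{K}_m$. If $\Theta(u_n,0) < 0$, take as $x_n$ the vertex $e_j$ of $Q$ with the
least index $j$ maximizing $c_j \ell_j(u_n)$. Otherwise take $x_n = 0$.

We choose the sets inductively. Suppose that $I_1, \ldots, I_k$ are fixed, and complete the chain arbitrarily. Let
$n_k$ be the first $n$ such that $\ell_i(u_n) \le 1$ for all $i \le k$. It exists, since $\Theta(u_n,0) \to 0$. By (M2),
for $n < n_k$ the point $x_n$ is one of $e_1, \ldots, e_k$, and the triple $(x_n, f(x_n), p_n)$ is determined by $u_n$
and $I_1, \ldots, I_k$. By induction on $n$, neither $n_k$ nor $u_{n_k}$ depends on the completion. As
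$\ell_k(u_{n_k}) \le 1$, some coordinate $i_k \in I_k$ of $u_{n_k}$ is at least $b_k/|I_k| - 1$. Put
$I_{k+1} = I_k \setminus \{i_k\}$.

For the resulting problem the vector $z$ with $z_{i_k} = y_{m-k+1}$ is exact, so $R_* \le \|y\|$. By the monotonicity
of the rule,
\[
  \bigg( \sum_{j=1}^m \Big( \frac{y_1 + \ldots + y_j}{j} \Big)^2 \bigg)^{1/2}
  \le \|u_{n_m} + \one\| \le \rho \|y\| + A + \sqrt{m}.
\]
Replace $y$ by $ty$ and let $t \to +\infty$. Since it suffices to test \eqref{eq:Hardy} on nonnegative vectors, we get
$\rho \ge \kappa_m$.
\end{proof}

\subsection{A power update}
\label{subsect:Power}

In the standard rule each parameter equals the accumulated violation of its constraint. The ratio improves if one takes
a suitable power of this quantity instead.

\begin{theorem} \label{thrm:Power}
Let $V = (1 + \frac12 \ln m)^2$ and $\alpha = V/(V+2)$. The rule
\[
  u_{ni} = \Big( 1 + \sum_{k < n} p_{ki} \Big)^{\alpha}, \quad i \in \{1, \ldots, m\},
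\]
is $2\exp(-1/(2V+4))$-competitive. Furthermore, $\rho_m < C_m$ for all $m \ge 2$.
\end{theorem}

\begin{proof}
Let $z$ be an exact penalty vector and $y_n = \one + \sum_{k<n} p_k$. Since $y_k \ge \one$ and $p_k \le \one$, one has
$u_{k+1} \le u_k + \one$. By convexity and \eqref{eq:Key},
\[
  \sum_{i} \big( y_{k+1,i}^{1+\alpha} - y_{ki}^{1+\alpha} \big) \le (1+\alpha) \langle u_{k+1}, p_k \rangle
  \le (1+\alpha) \langle z + \one, p_k \rangle.
\]
Summing over $k < n$ and using $\langle z + \one, \one \rangle \ge m$, we obtain
$\sum_i y_{ni}^{1+\alpha} \le (1+\alpha) \|z + \one\| \|y_n\|$. In terms of the function
$\psi(s) = \ln \sum_i y_{ni}^s$ this gives
\begin{equation} \label{eq:PowerBound}
  \|u_n\| \le (1+\alpha) \|z + \one\| \exp\Big( \frac{\psi(2\alpha) + \psi(2)}{2} - \psi(1+\alpha) \Big).
\end{equation}

Fix $s > 0$ and put $L = \ln m$. Let $X$ be the random variable that equals $-\ln P_i$ with probability
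$P_i = y_{ni}^s e^{-\psi(s)}$, $1 \le i \le m$. Its variance is $s^2 \psi''(s)$, and $\mathbb{E} e^X = m$. For
$x \ge 0$ one has $x(x - L) \le (L+1) e^x/m$. Indeed, this is clear for $x \le L$, while for $x = L + t$ it follows from
$\max\{t,t^2\} \le e^t$. Hence
\[
  s^2 \psi''(s) \le \mathbb{E}(X - L/2)^2 \le L^2/4 + L + 1 = V,
\]
that is, $\psi(s) + V \ln s$ is concave. So the exponential factor in \eqref{eq:PowerBound} is at most
\[
  \Big( \frac{(1+\alpha)^2}{4\alpha} \Big)^{V/2} = \Big( 1 + \frac{1}{V(V+2)} \Big)^{V/2} \le e^{1/(2V+4)}.
\]
Together with $1 + \alpha \le 2e^{-1/(V+2)}$ this proves the first claim.

For $m = 2$ one has $\rho_2 \le \sqrt{2} < C_2$. For $m \ge 3$ it suffices to check that
\[
  -\ln\cos\frac{\pi}{2m+1} < \frac{1}{2V+4} = \frac{2}{(2 + \ln m)^2 + 8}.
\]
For $m = 3$ the two sides are $0.104\ldots$ and $0.113\ldots$, respectively. After multiplication by $(2m+1)^2$ the
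right-hand side increases in $m$, and the left-hand side decreases, because $-t^{-2}\ln\cos t$ increases on
$(0,\pi/2)$.
\end{proof}

\subsection{An update that is optimal to the second order}
\label{subsect:Asympt}

The ratio in Theorem~\ref{thrm:Power} behaves like $2 - 4/\ln^2 m$, whereas $\kappa_m$ behaves like
$2 - 4\pi^2/\ln^2 m$. We close this gap by means of the following idea. If the accumulated violations $y$ and the
parameters $u$ evolve by $\dot{y}_i = p_i$ and $\dot{u}_i = (\rho - y_i/u_i) p_i$, where
$\langle u - z, p \rangle \le 0$, then $\|u\|^2 + \|y\|^2 - 2\rho\langle z, y \rangle$ does not increase. This leads to
the ratio $\rho$. For $\rho = 2 - \omega^2$ the quotient $y_i/u_i$ eventually exceeds $\rho$, and monotonicity is lost.
However, before that happens $\ln u_i$ has to grow by about $\pi/\omega$. On the other hand, at a negligible cost all
numbers $\ln u_i$ can be kept in a moving window of length about $\frac12 \ln m$. This suggests taking
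$\omega \approx 2\pi/\ln m$, provided $y$ is slightly discounted each time the window moves.

For sufficiently large $m$ put
\begin{gather*}
  L = \ln m, \quad \omega = \frac{2\pi}{L} \big( 1 - 2L^{-1/4} \big), \quad \nu = \omega^{3/4}, \quad
  \rho = 2 - \omega^2, \quad q = 1 - \nu^2,
  \\
  G(t) = \max\big\{ 1/2, \min\{ \rho - t, 1 + \nu \} \big\}, \quad \varphi(M) = \frac{M}{L^2 \sqrt{m}}.
\end{gather*}
The rule is given in Algorithm~\ref{alg:Optimal}. Its Step~2 is well defined, since $u$ has positive coordinates and
$G$ is Lipschitz continuous with values in $[1/2,2]$. Note that $u_{n+1} \ge u_n + p_n/2$.

\begin{algorithm}[ht]
\caption{Weighted penalty method with discounted violations}
\label{alg:Optimal}

\textbf{Initialization.} Set $M = 4\sqrt{m}$, $u = \varphi(M)\one$, $y = 0$, and $n = 0$.

\textbf{Step 1. Primal step.} Put $u_n = u$, compute a minimizer $x_n$ of $F(\cdot,u_n,0)$ on $Q$, and let
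$p_n = r(x_n)$.

\textbf{Step 2. Dual step.} Let $(u,y)$ evolve for one unit of time according to
\[
  \dot{y}_i = p_{ni}, \quad \dot{u}_i = G(y_i/u_i)\, p_{ni}, \quad i \in \{1, \ldots, m\}.
\]

\textbf{Step 3. Rescaling.} If $\|u\| > M$, replace $(u,y,M)$ by
\[
  (u^+, y^+, M^+) = \big( \max\{ u, \varphi(2M)\one \}, \: qy, \: 2M \big).
\]
Return to \textbf{Step 1} with $n+1$ in place of $n$.
\end{algorithm}

\begin{lemma} \label{lem:Invariants}
Let $m$ be sufficiently large. At the start of each iteration of Algorithm~\ref{alg:Optimal} one has
\begin{equation} \label{eq:Scale}
  \|u\| \le M \le \max\{ 4\sqrt{m}, 2\|u\| \},
\end{equation}
and at all times, including the evolution on Step~2, one has
\begin{equation} \label{eq:Invariants}
  \|u\| \le \frac32 M, \quad y \le (1+\nu) u, \quad \big\| [u - (1+\nu) y]_+ \big\| \le \nu M.
\end{equation}
\end{lemma}

\begin{proof}
We use throughout that $\nu$ is of order $L^{-3/4}$ and $\omega/\nu \to 0$ as $m \to \infty$.

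\textbf{Part 1. The scale.} Inequalities \eqref{eq:Scale} hold initially. Step~2 increases $\|u\|$ by at most
$2\sqrt{m} \le M/2$, which gives the first inequality in \eqref{eq:Invariants}. After a rescaling one has
$M < \|u^+\| \le 3M/2 + 2M/L^2 \le 2M$. Thus \eqref{eq:Scale} holds by induction.

\textbf{Part 2. The quotients $t_i = y_i/u_i$.} Let $J = [1-\nu, 1+\nu]$ and
\[
  \Lambda(t) = \frac{1}{1+4\nu} \int_{J \cap (-\infty,t]} \frac{ds}{(1-s)^2 + \omega^2}.
\]
We claim that at all times
\begin{equation} \label{eq:Window}
  \Lambda(t_i) \le \ln \frac{u_i}{\varphi(M)} \quad \forall i \in \{1, \ldots, m\}.
\end{equation}
Initially both sides vanish. On Step~2 one has
\[
  \dot{t}_i = \frac{p_{ni}}{u_i} \big( 1 - t_i G(t_i) \big), \quad \frac{\dot{u}_i}{u_i} = \frac{p_{ni}}{u_i} G(t_i).
\]
For $t \in J$ we have $G(t) = \rho - t \ge 1 - 2\nu$ and $1 - tG(t) = (1-t)^2 + \omega^2 t$. Hence for $\nu \le 1/8$
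\[
  0 < \frac{1 - tG(t)}{(1+4\nu)((1-t)^2 + \omega^2)} \le \frac{1+\nu}{1+4\nu} \le 1 - 2\nu \le G(t).
\]
Outside $J$ the function $\Lambda$ is locally constant. So $\ln u_i - \Lambda(t_i)$ does not decrease, and Step~2
preserves \eqref{eq:Window}.

By Part~1 the right-hand side of \eqref{eq:Window} is less than $L/2 + \ln(2L^2)$. At the same time,
$\arctan(\nu/\omega) \ge \pi/2 - \omega^{1/4}$ and $2\omega^{1/4}/\pi \le \frac32 L^{-1/4}$, so for large $m$
\[
  \Lambda(1+\nu) = \frac{2\arctan(\nu/\omega)}{(1+4\nu)\omega}
  \ge \frac{L}{2} \cdot \frac{1 - \frac32 L^{-1/4}}{(1+4\nu)(1 - 2L^{-1/4})}
  \ge \frac{L}{2} + \frac{L^{3/4}}{5} > \frac{L}{2} + \ln(2L^2).
\]
Therefore \eqref{eq:Window} implies that $t_i < 1 + \nu$.

It remains to check that a rescaling preserves \eqref{eq:Window}. The new quotient is at most $q t_i$. The new
right-hand side is nonnegative and is smaller than the old one by at most $\ln 2$. If $q t_i \le 1 - \nu$, then the new
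left-hand side is zero. Otherwise $[q t_i, t_i] \subset J$, and for large $m$
\[
  \Lambda(t_i) - \Lambda(q t_i) \ge \frac{\nu^2 (1-\nu)}{(1+4\nu)(\nu^2 + \omega^2)} \ge \ln 2,
\]
since the fraction tends to $1$. This proves \eqref{eq:Window} and the second inequality in \eqref{eq:Invariants}.

\textbf{Part 3. The last inequality.} Initially it reads $M/L^2 \le \nu M$. It is preserved on Step~2, because
$G \le 1 + \nu$. A rescaling increases its right-hand side by $\nu M$, and its left-hand side by at most
\[
  \|u^+ - u\| + (1+\nu)\nu^2 \|y\| \le 2M/L^2 + 4\nu^2 M \le \nu M.
\]
Here we used the estimate $\|y\| \le 2M$, which follows from Parts~1 and~2.
\end{proof}

\begin{theorem} \label{thrm:Asympt}
For all sufficiently large $m$ and any problem from $\mathcal{K}_m$, every sequence generated by
Algorithm~\ref{alg:Optimal} satisfies
\begin{equation} \label{eq:OptimalBound}
  \sup_n \|u_n\| \le \frac{2 - \omega^2}{\sqrt{1 - 16\nu^3}}\, R_* + 5\sqrt{m}.
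\end{equation}
Consequently, $\kappa_m \le \rho_m \le \kappa_m + O((\ln m)^{-9/4})$, and expansion \eqref{eq:RhoAsympt} holds.
\end{theorem}

\begin{proof}
Let $z$ be an exact penalty vector, $\zeta = z + 2 \cdot \one$, and
\[
  \Psi = \|u\|^2 + \|y\|^2 - 2\rho \langle \zeta, y \rangle.
\]
Let us show that $\Psi \le 4\nu^3 M^2$ at all times. Initially $\Psi = M^2/L^4$, and $L^{-4} = o(\nu^3)$.

On Step~2 one has $u - \zeta \le u_n - z$. Moreover, $G(y_i/u_i) \le \rho - y_i/u_i$, since $y_i/u_i \le 1 + \nu$. By
\eqref{eq:Key},
\[
  \dot{\Psi} = 2 \sum_{i=1}^m \big( u_i G(y_i/u_i) + y_i - \rho\zeta_i \big) p_{ni}
  \le 2\rho \langle u - \zeta, p_n \rangle \le 2\rho \langle u_n - z, p_n \rangle \le 0.
\]

Suppose that a rescaling takes place, so that $M < \|u\| \le 3M/2$. The last inequality in \eqref{eq:Invariants} gives
$\|u\| \le (1+\nu)\|y\| + \nu\|u\|$. Hence $\|y\| \ge (1-2\nu)\|u\|$ and
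$\|u\|^2 - q\|y\|^2 \le 5\nu\|u\|^2$. Since $\|u^+\|^2 \le \|u\|^2 + 4M^2/L^4$, for large $m$ the new value of $\Psi$
satisfies
\begin{align*}
  \Psi^+ &\le q\Psi + (1-q)\big( \|u\|^2 - q\|y\|^2 \big) + \frac{4M^2}{L^4}
  \\
  &\le \Big( 4\nu^3 + \frac{45}{4}\nu^3 + \frac{4}{L^4} \Big) M^2 \le 4\nu^3 (2M)^2.
\end{align*}
The estimate of $\Psi$ is proved. Combining it with \eqref{eq:Scale} at the start of the $n$th iteration, we get
\[
  \|u_n\|^2 \le 2\rho\|\zeta\|\|y\| - \|y\|^2 + 4\nu^3 M^2
  \le \rho^2\|\zeta\|^2 + 16\nu^3\|u_n\|^2 + 64\nu^3 m.
\]
As $\|\zeta\| \le \|z\| + 2\sqrt{m}$, this yields \eqref{eq:OptimalBound} for large $m$.

Finally, $\omega^2 = 4\pi^2 L^{-2} + O(L^{-9/4})$ and $\nu^3 = O(L^{-9/4})$. Therefore
$\rho_m \le 2 - 4\pi^2 L^{-2} + O(L^{-9/4})$. By Theorem~\ref{thrm:Lower} and \eqref{eq:Wilf},
$\rho_m \ge \kappa_m = 2 - 4\pi^2 L^{-2} + O(L^{-3})$.
\end{proof}

\begin{remark}
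The estimates of $\|u_n\|$ in the proofs of Theorems~\ref{thrm:Power} and~\ref{thrm:Asympt} use only the inequalities
$0 \le p_k \le \one$ and $\langle u_k - z, p_k \rangle \le 0$ for $k < n$. Thus, like Corollary~\ref{crlr:Anytime},
they hold with $R_*$ replaced by $\|z\|$ for any $z \ge 0$ such that $\Theta(z,0) \ge \Theta(u_{n-1},0)$, whether or
not exact penalty vectors exist.
\end{remark}

\section{Concluding remarks}

We have described the possible overshoots of the penalty parameters generated by the primal-dual weighted
$\ell_1$-penalty method. Up to the size of one step, individual parameters are within the sharp factor
$2\cos(\pi/(2m+1))$ of the optimal ones in the Euclidean norm, while a single parameter can lose the factor $\sqrt{m}$.
The price is paid in the maximum norm, where one individual parameter can be $1 + \sqrt{m-1}$ times the least exact
scalar parameter. Other monotone updates reduce the Euclidean factor to $2 - (4\pi^2 + o(1))/\ln^2 m$, and no further.

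These results have some limitations. As in \cite{Dolgopolik2024}, the subproblems are solved globally (in
Theorem~\ref{thrm:Localization}, up to given tolerances). Algorithm~\ref{alg:Optimal} serves to identify the
asymptotics of $\rho_m$, and its guarantee beats that of the power update only for extremely large $m$. Finally, we have
not found $\rho_m$ for any fixed $m \ge 2$. In particular, we do not know whether it always equals the Hardy constant
$\kappa_m$.

\end{document}
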